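# Cascade Control of Tethered Quadrotors with an Arbitrarily Slow Inner Loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note asks how slow the attitude loop of a tethered quadrotor may be. The cable is a chain of rigid links with lumped masses, and a single link represents a massless cable. For an axisymmetric vehicle, the geodesic cascade of Nguyen, Nicotra, and Garone is locally exponentially stable for all positive attitude gains if and only if its outer derivative gain is zero and its outer proportional gain lies strictly between zero and the ratio of cable tension to cable length. An analogous characterization holds for the lateral gains of static, mirror-symmetric outer loops with any number of links. We then give a law with saturated thrust under which the closed loop is exactly a damped mechanical system. Up to the same threshold, it stabilizes the set-point almost globally, modulo yaw, for every inertia and all positive attitude gains. With a massless cable, it needs no linear velocity. For a small enough proportional gain, it then keeps the cable taut after every step between hover positions of equal tension above the anchor, without a reference governor. Ground contact is not modeled.

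## I. Introduction

A tether can power an unmanned aerial vehicle (UAV) indefinitely, but it also turns the vehicle into a pendulum whose cable must be kept in tension. A common control scheme is a cascade, in which an outer loop requests a force and an inner loop turns the thrust axis toward it. In the geodesic cascade of [1], the requested force consists of gravity compensation, a constant pull $T_p$ along the cable of length $L$, and a PD term on the sphere.

The stability proofs for such schemes rely on a fast inner loop, through small gain arguments in [1, 2] and singular perturbations in [3]. The results are local, and [1, 2] add a reference governor to protect the tension. For a multi-link cable, [3] locally stabilizes the vertical configuration by feeding back the state of every link. A lower bound on the attitude gain also appears for suspended loads [4]. Model inversion [5] and feedforward of the attitude reference derivatives [6] give almost global or global results in other settings, but they need the model and the linear velocity.

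In this note, we ask whether a plain PD inner loop has to be fast at all. The question is suggested by the pulling term of [1]. With an ideal inner loop, the cable cancels this term. With a lagging inner loop, the pull points along an earlier direction of the cable, and therefore brakes the vehicle. We prove the following.

1. For an axisymmetric UAV, the geodesic cascade is locally exponentially stable for all positive inner loop gains exactly when $K_{d,t}=0$ and $0<K_{p,t}<T_p/L$. For any number of links, we determine the lateral gains for which a static, mirror-symmetric outer loop can have this property (Theorem 2). None of these outer loops is exponentially stabilizing when the inner loop is ideal.
2. On the whole of this gain range, a modified law gives almost global stability of the rigid-link model, modulo yaw, for every inertia and all positive inner loop gains (Theorem 1). It respects the thrust limits and does not measure the cable. Linear velocity is needed only when there are several links, and enters only the thrust magnitude.
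3. For a massless cable and $0<K_{p,t}<(\sqrt5-2)T_p/L$, this law keeps the cable taut after every step between hover positions of tension $T_p$ above the anchor. The torque can be made arbitrarily small (Theorem 3).

In linear terms, the mechanism is positive position feedback [7], with the attitude loop acting as the filter. Our threshold is the DC gain condition of [7] and of negative imaginary systems theory [8]. That theory has converse results [9] and has been applied to untethered quadrotors [10]. We also borrow the projected thrust of [11] and the idea of damping that propagates through a potential coupling [12]. To our knowledge, the characterization for tethered cascades, the exact nonlinear energy, and the almost global and tension guarantees for all attitude gains are new.

## II. Problem Statement

The cable consists of $n\ge1$ massless rigid links with lengths $l_i$ and unit directions $r_i$, anchored at the origin. A mass $m_i>0$ is located at $p_i=\sum_{j\le i}l_jr_j$. The last mass is the UAV, and we write $m=m_n$ and $p=p_n$. With attitude $R\in SO(3)$, thrust axis $b=R\hat z$, and inertia $J=J^T>0$, the dynamics are

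$$
\begin{aligned}
m_i\ddot p_i&=\lambda_{i+1}r_{i+1}-\lambda_ir_i-m_ig\hat z,\qquad i<n,\\
m\ddot p&=Tb-\lambda_nr_n-mg\hat z,\\
J\dot\omega&=-\omega^\wedge J\omega+\tau,\qquad \dot R=R\omega^\wedge .
\end{aligned}\tag{1}
$$

The inputs are the thrust $T\in[0,T_{max}]$ and the torque $\tau$. The tensions $\lambda_i$ are the multipliers of the constraints $\|r_i\|=1$. As in the stability theorems of [1, 3], they may have either sign, and their positivity is studied separately in Section IV. The case $n=1$, $l_1=L$, is the model of [1]. Ground contact is not modeled.

Let $w_i=g\sum_{j\ge i}m_j$. The cable is at rest under a constant force $f=Tb$ if and only if

$$\lambda_ir_i=f-w_i\hat z,\qquad i=1,\dots,n.\tag{2}$$

A set-point is specified by a force $f_d=T_db_d$, with $\|b_d\|=1$ and $w_1<T_d<T_{max}$. It is the solution of (2) with tensions $\lambda_{d,i}=\|f_d-w_i\hat z\|>0$. We denote its link directions by $r_{d,i}$ and its UAV position by $p_d$. The inequality $T_d>w_1$ holds for every taut equilibrium whose first link does not point below the horizon. The *lateral stiffness* of the cable is

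$$\sigma^*=\Big(\sum_i l_i/\lambda_{d,i}\Big)^{-1}.\tag{3}$$

For $n=1$, we have $f_d=mg\hat z+T_pr_d$ and $\sigma^*=T_p/L$.

An *outer loop* is a $C^1$ map $F(p,\dot p)$, defined near $(p_d,0)$, with $F(p_d,0)=f_d$. Following [1], it is implemented by

$$T=\|F\|,\qquad \tau=K_{p,q}\tilde q_v-K_{d,q}\omega.\tag{4}$$

Here $\tilde q_v$ is the vector part of the quaternion of $R^TR_d$ with positive real part, and $R_d(p,\dot p)$ is any $C^1$ attitude reference with $R_d\hat z=F/\|F\|$. The geodesic outer loop for $n=1$ is

$$F=mg\hat z+T_pr+K_{p,t}\operatorname{dist}(p,p_d)\,\hat t-K_{d,t}\dot p,\tag{5}$$

where $\hat t$ is the unit tangent of the geodesic from $p$ to $p_d$. We omit the regularization of $\hat t$, as do the stability proofs of [1], since the product $\operatorname{dist}(p,p_d)\hat t$ is smooth at $p_d$.

By (2), the desired cable and $f_d$ lie in a vertical plane. Let $\nu$ be its unit normal. An outer loop is *mirror-symmetric* if it commutes with the reflection in this plane. Its linearization then satisfies

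$$\langle\delta F,\nu\rangle=\sigma\langle\delta p,\nu\rangle-d\,\langle\delta\dot p,\nu\rangle\tag{6}$$

for two real numbers $\sigma$ and $d$, called its *lateral gains*. The law (5) is mirror-symmetric, with $\sigma=T_p/L-K_{p,t}$ and $d=K_{d,t}$.

We call an outer loop *unconditionally stabilizing* if the set-point of (1), (4) is locally exponentially stable for all $K_{p,q},K_{d,q}>0$. The objective is to determine when this is possible, and then to obtain large-signal guarantees that also hold for all inner loop gains.

## III. Onboard Control

### A. Lateral Dynamics

The following lemma gives necessary conditions on the outer loop.

**Lemma 1.** *Let $J=\operatorname{diag}(J_1,J_1,J_3)$. If a mirror-symmetric outer loop is unconditionally stabilizing, then $d=0$ and $0<\sigma<\sigma^*$. If $K_{d,q}/J_1<d/m$, the set-point is unstable for every $K_{p,q}>0$.*

**Proof.** Let $R_0$ be the equilibrium attitude, and write $R=R_0e^{\eta^\wedge}$ and $R_d=R_0e^{\eta_d^\wedge}$. The linearized inner loop is

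$$J\ddot\eta=\tfrac12K_{p,q}(\eta_d-\eta)-K_{d,q}\dot\eta .\tag{7}$$

Set $y=\langle\delta p,\nu\rangle$, $u=T_d\langle\delta b,\nu\rangle$, $\alpha=K_{d,q}/J_1$, and $\beta=K_{p,q}/(2J_1)$. Since $\delta b=R_0(\eta\times\hat z)$, equations (6) and (7) give

$$\ddot u+\alpha\dot u+\beta u=\beta(\sigma y-d\dot y).$$

Along $\nu$, the linearized cable is a chain of masses $m_i$ and springs $\lambda_{d,i}/l_i$, with the force $u$ applied to the last mass. Its transfer function from $u$ to $y$ is $N/P$, where

$$P=s^{2n}+P_1s^{2n-2}+P_2s^{2n-4}+\cdots,\qquad N=s^{2n-2}/m+\cdots$$

are even polynomials, $P$ is the characteristic polynomial of the chain, and $P_2=0$ if $n=1$. We have $P(0)>0$, and $N(0)/P(0)=1/\sigma^*$ because the springs are in series. The lateral variables thus form an autonomous subsystem with characteristic polynomial

$$\chi=(s^2+\alpha s+\beta)P-\beta(\sigma-ds)N=s^{2n+2}+c_1s^{2n+1}+c_2s^{2n}+\cdots .\tag{8}$$

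Its first coefficients are $c_1=\alpha$, $c_2=\beta+P_1$, and $c_3=\alpha P_1+\beta d/m$. The second Hurwitz determinant is

$$c_1c_2-c_3=\beta(\alpha-d/m).$$

By continuity, this determinant is nonnegative whenever no root has positive real part. This proves the last claim.

Suppose now that $\chi$ is Hurwitz for all $\alpha,\beta>0$. The same determinant forces $d\le0$, while $c_3>0$ forces $d\ge0$. With $d=0$, we have $c_4=P_2+\beta P_1-\beta\sigma/m$ and $c_5=\alpha P_2$. The third Hurwitz determinant is

$$c_1c_2c_3-c_3^2-c_1^2c_4+c_1c_5=\alpha^2\beta\sigma/m,$$

so $\sigma>0$. Finally, $\chi(0)=\beta P(0)(1-\sigma/\sigma^*)>0$ gives $\sigma<\sigma^*$. $\square$

With an ideal inner loop and $d=0$, the lateral polynomial is $P-\sigma N$, which is even and hence never Hurwitz. For an axisymmetric UAV, a mirror-symmetric outer loop that exponentially stabilizes the ideal model therefore cannot be unconditionally stabilizing.

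The tether is also essential. In free flight, $P=s^2$ and $N=1/m$, and the same proof requires both $\sigma>0$ and $\chi(0)=-\beta\sigma/m>0$.

### B. Nonlinear Dynamics

#### 1. Control Law and Energy

Choose $w_1<T_1\le T_d\le T_2<T_{max}$. Let $\operatorname{sat}(a)=a$ on $[T_1,T_2]$. Beyond the endpoint $T_j$, let

$$\operatorname{sat}(a)=T_j+\frac{a-T_j}{\sqrt{1+(a-T_j)^2/\Delta_j^2}},\qquad \Delta_1=T_1-w_1,\quad \Delta_2=T_{max}-T_2 .$$

This function is $C^2$, takes values in $(w_1,T_{max})$, and satisfies $0<\operatorname{sat}'\le1$. Let $\Phi$ be its primitive that equals $a^2/2$ on $[T_1,T_2]$. The function $\Phi$ is convex and semialgebraic.

For $\sigma>0$, the proposed control law is

$$
\begin{aligned}
F_\sigma&=f_d+\sigma(p-p_d),\qquad a=\langle F_\sigma,b\rangle,\\
T&=\operatorname{sat}\big(a-K_T\langle\dot p,b\rangle\big),\\
\tau&=K_{p,q}\frac{\operatorname{sat}(a)}{2T_d^2}R^T(b\times F_\sigma)-K_{d,q}\omega .
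\end{aligned}\tag{9}
$$

The position feedback is positive, so the restoring force comes from the cable. Throughout, the gains satisfy

$$K_{p,q}>0,\qquad K_{d,q}>0,\qquad K_T\ge0,\qquad K_T>0\ \text{ if } n\ge2.\tag{10}$$

The law damps the yaw rate and leaves the yaw angle free. The target is therefore the circle $\mathcal E$ of rest states with $r_i=r_{d,i}$ for all $i$ and $b=b_d$.

With $h=2T_d^2/(\sigma K_{p,q})$, define

$$
\begin{aligned}
U&=\sum_iw_il_i\langle r_i-r_{d,i},\hat z\rangle-\frac{\Phi(a)-T_d^2/2}{\sigma},\\
V&=\frac12\sum_im_i\|\dot p_i\|^2+\frac h2\,\omega^TJ\omega+U,\\
U_0&=\frac12\sum_i\lambda_{d,i}l_i\|r_i-r_{d,i}\|^2-\frac\sigma2\|p-p_d\|^2 .
\end{aligned}
$$

Let $e=\operatorname{sat}(a)b-F_\sigma$ be the force error. The following lemma shows that one potential generates both the thrust and the attitude torque.

**Lemma 2.** *System (1), (9) is a mechanical system on $(\mathbb S^2)^n\times SO(3)$ with kinetic energy $V-U$, potential $U$, and dissipative forces. It satisfies*

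$$\dot V=\big(T-\operatorname{sat}(a)\big)\langle\dot p,b\rangle-hK_{d,q}\|\omega\|^2\le0.\tag{11}$$

*Moreover,*

$$U=U_0+\frac1\sigma\Big(\frac12\|F_\sigma\|^2-\Phi(a)\Big)\ge U_0+\frac{\|e\|^2}{2\sigma},\tag{12}$$

$$U_0\ge\frac12\Big(1-\frac\sigma{\sigma^*}\Big)\sum_i\lambda_{d,i}l_i\|r_i-r_{d,i}\|^2.\tag{13}$$

**Proof.** Up to a constant, the sum in $U$ is the gravitational energy. For a variation with $\delta R=R\eta^\wedge$,

$$\delta\big(\Phi(a)/\sigma\big)=\operatorname{sat}(a)\langle b,\delta p\rangle+\frac{\operatorname{sat}(a)}{\sigma}\langle R^T(b\times F_\sigma),\eta\rangle .$$

Multiply the attitude equation by $h$. The closed loop then consists of the Lagrange equations for $V-U$ and $U$, with the additional force $(T-\operatorname{sat}(a))b$ at $p$ and the additional torque $-hK_{d,q}\omega$. This gives the equality in (11). The inequality holds because $\operatorname{sat}$ is increasing.

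Substituting $w_i\hat z=f_d-\lambda_{d,i}r_{d,i}$, the sum in $U$ becomes

$$\langle f_d,p-p_d\rangle+\frac12\sum_i\lambda_{d,i}l_i\|r_i-r_{d,i}\|^2=U_0+\frac{\|F_\sigma\|^2-T_d^2}{2\sigma},$$

which is the equality in (12). Next,

$$\tfrac12\|F_\sigma\|^2-\Phi(a)-\tfrac12\|e\|^2=a\operatorname{sat}(a)-\tfrac12\operatorname{sat}(a)^2-\Phi(a).$$

The right-hand side vanishes at $a=T_d$. Its derivative $\operatorname{sat}'(a)(a-\operatorname{sat}(a))$ is nonpositive for $a\le T_d$ and nonnegative for $a\ge T_d$. This proves the inequality in (12).

Finally, the Cauchy–Schwarz inequality gives $\sigma^*\|p-p_d\|^2\le\sum_i\lambda_{d,i}l_i\|r_i-r_{d,i}\|^2$, and (13) follows. $\square$

The closed-loop equilibria are the rest states at critical points of $U$. They are characterized by $F_\sigma=ab$ and by (2) with $f=\operatorname{sat}(a)b$. Since $\|f\|>w_1$, no tension vanishes at an equilibrium.

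The next lemma shows that, below the threshold, all unwanted equilibria are strict saddles. Testing a planar critical point in the unused third dimension is an idea familiar from low-rank optimization [13].

**Lemma 3.** *If $0<\sigma<\sigma^*$, the Hessian of $U$ has a negative eigenvalue at every equilibrium outside $\mathcal E$. If $\sigma>\sigma^*$, it has one at every point of $\mathcal E$.*

**Proof.** Fix an equilibrium. By (2), $b$ and all the $r_i$ lie in a vertical plane, with unit normal $\nu'$. Move each $r_i$ toward $\nu'$ along a great circle at the rate $y_i/l_i$, and move $b$ likewise at the rate $u/\|f\|$. At the start of this curve, $a'=0$ and

$$a''=-\sigma\sum_i\frac{y_i^2}{l_i}\langle r_i,b\rangle+\frac{2\sigma u}{\|f\|}\sum_iy_i-\frac{au^2}{\|f\|^2}.$$

Using (2) and writing $\rho=a/\operatorname{sat}(a)$, we obtain

$$U''=\sum_i\frac{\lambda_i}{l_i}y_i^2-2u\sum_iy_i+\frac\rho\sigma u^2.\tag{14}$$

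Let $S$ be the symmetric matrix of this quadratic form. Let $S_d$ be its value on $\mathcal E$, where $\rho=1$. The Schur complement of the first $n$ rows and columns of $S_d$ is $1/\sigma-1/\sigma^*$. This proves the second claim, and shows that $S_d$ is positive definite if $\sigma<\sigma^*$.

Let $Z$ be the $(n+1)\times3$ matrix with rows $l_1r_1,\dots,l_nr_n,f$, and let $Z_d$ be its value on $\mathcal E$. By (2) and $F_\sigma=\rho f$, the rows of $SZ$ are

$$-w_1\hat z,\ \dots,\ -w_n\hat z,\ \ f_d/\sigma-p_d .$$

These rows are the same for every equilibrium. Hence $SZ=S_dZ_d$, and therefore

$$(S+S_d)(Z-Z_d)=(S_d-S)(Z+Z_d).$$

The matrix $S_d-S$ is diagonal, and the first $n$ rows of $Z$ have the same norms as those of $Z_d$. It follows that

$$\operatorname{tr}\big[(Z-Z_d)^T(S+S_d)(Z-Z_d)\big]=\frac{1-\rho}{\sigma}\big(\operatorname{sat}(a)^2-T_d^2\big)\le0,$$

where the inequality holds because $\operatorname{sat}(a)$ is positive and lies between $a$ and $T_d$. If $\sigma<\sigma^*$ and $S$ is positive semidefinite, this forces $Z=Z_d$. Thus (14) takes a negative value at every equilibrium outside $\mathcal E$. $\square$

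#### 2. Stability Properties

Write the closed loop (1), (9) as $\dot x=X(x)$. Damping acts only on the attitude and along the thrust axis. The following proposition shows that it nevertheless reaches every link.

**Proposition 1.** *Assume $\sigma>0$ and (10). In a coordinate chart about any equilibrium, there are a neighborhood and a constant $c>0$ such that every solution starting at a point $x_0$ of this neighborhood satisfies*

$$V(x_0)-V(x(1))\ge c\|X(x_0)\|^2,\qquad \|\nabla V(x_0)\|+\int_0^1\|\dot x\|\,dt\le\frac{\|X(x_0)\|}{c}.\tag{15}$$

**Proof.** See Appendix A.

The equilibria are not isolated, so convergence to a single one requires a separate argument.

**Proposition 2.** *Assume $\sigma>0$ and (10). Every solution exists for all $t\ge0$ and converges to a single equilibrium.*

**Proof.** See Appendix B.

Together with Lemma 3, these propositions give the main result.

**Theorem 1.** *Consider the rigid-link system (1) controlled by (9), with any $n\ge1$, any inertia, and any gains satisfying (10).*

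1. *If $0<\sigma<\sigma^*$, then $\mathcal E$ is locally exponentially stable and attracts all initial conditions outside a closed set of measure zero.*
2. *If $\sigma>\sigma^*$, then $\mathcal E$ attracts only a set of measure zero.*

**Proof.** By Lemma 2, the linearization at an equilibrium has the form $M\ddot\xi+D\dot\xi+H\xi=0$. The three matrices are symmetric, $M>0$, and $H$ is the Hessian of $U$. Call the equilibrium a strict saddle if $H$ has a negative eigenvalue. In that case, the least eigenvalue of $s^2M+sD+H$ is negative at $s=0$ and positive for large $s$. The linearization therefore has a positive real eigenvalue.

We now use the covering argument of [14]. The time-one map of the flow is a $C^1$ local diffeomorphism. By the center-stable manifold theorem [15, Theorem III.7], each strict saddle has a neighborhood in which all points whose forward iterates remain there lie on a $C^1$ disc of positive codimension. Countably many such neighborhoods cover the strict saddles. A solution converging to a strict saddle starts in an iterated preimage of one of these discs. The set of such initial conditions has measure zero.

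By Proposition 2 and Lemma 3, this proves the second claim and the almost global attraction in the first.

It remains to prove exponential stability for $\sigma<\sigma^*$. We have

$$\tfrac12T_d\|b-b_d\|\le\|\operatorname{sat}(a)b-f_d\|\le\|e\|+\sigma\|p-p_d\|.$$

By (12) and (13), $V$ is therefore bounded above and below near $\mathcal E$ by positive multiples of $\operatorname{dist}(x,\mathcal E)^2$. Cover $\mathcal E$ by finitely many charts, and let $\bar x$ be a point of $\mathcal E$ nearest to $x$. Close to $\mathcal E$, Taylor's formula gives

$$\langle\nabla V(x),x-\bar x\rangle=2V(x)+O(\|x-\bar x\|^3)\ge V(x).$$

Hence $\|\nabla V\|^2\ge c'V$ for some $c'>0$. By (15), $V(x(1))\le(1-c'')V(x_0)$ on a small sublevel set, with $c''>0$. Since $V$ is nonincreasing, $\mathcal E$ is locally exponentially stable. Its domain of attraction is then open, so the exceptional set is closed. $\square$

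We can now return to the original cascade (4).

**Theorem 2.** *Let $J=\operatorname{diag}(J_1,J_1,J_3)$.*

1. *For any $n\ge1$, a mirror-symmetric, unconditionally stabilizing outer loop with lateral gains $(\sigma,d)$ exists if and only if $d=0$ and $0<\sigma<\sigma^*$.*
2. *For $n=1$, the geodesic outer loop (5) is unconditionally stabilizing if and only if*
$$K_{d,t}=0,\qquad 0<K_{p,t}<T_p/L .$$

**Proof.** Necessity is Lemma 1. For sufficiency, take the mirror-symmetric outer loop $F=F_\sigma-K_T\langle\dot p,b_d\rangle b_d$, with $K_T$ as in (10). Under both (4) and (9), the linearized thrust is

$$\delta T=\sigma\langle\delta p,b_d\rangle-K_T\langle\delta\dot p,b_d\rangle .$$

Under both laws, the first two components of the linearized torque are those of

$$\tfrac12K_{p,q}R_0^T\big[b_d\times(\sigma\,\delta p/T_d-\delta b)\big]-K_{d,q}\dot\eta .$$

The cable and tilt variables therefore obey the same linear system in both cases, and the yaw $\eta_3$ does not enter it. This system is Hurwitz, because the exponential estimate of Theorem 1 passes to the linearization transverse to $\mathcal E$. Under (4), the yaw obeys the third row of (7), which is a stable equation driven by the other variables. This proves the first claim.

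For $n=1$ and $K_T=K_{d,t}=0$, the law (5) has the same linearization on the sphere as $F_\sigma$ with $\sigma=T_p/L-K_{p,t}$. The second claim follows. $\square$

The next lemma determines how fast the lateral motion can decay once the derivative term is removed.

**Lemma 4.** *Let $n=1$, $J=\operatorname{diag}(J_1,J_1,J_3)$, and $\Omega=\sqrt{T_p/(mL)}$. Under (4), (5) with $K_{d,t}=0$, some lateral pole has real part at least $-\Omega$. All four lateral poles equal $-\Omega$ when*

$$K_{p,t}=\frac{T_p}{5L},\qquad K_{p,q}=10J_1\Omega^2,\qquad K_{d,q}=4J_1\Omega .$$

**Proof.** Here (8) reads

$$\chi=s^4+\alpha s^3+(\beta+\Omega^2)s^2+\alpha\Omega^2s+\beta K_{p,t}/m.$$

Suppose that all roots have real part at most $-\gamma<0$. Then $\chi$ is a product of two real factors $s^2+A_js+B_j$, with $A_j>0$ and $B_j\ge\gamma^2$. Thus

$$\alpha\Omega^2=A_1B_2+A_2B_1\ge(A_1+A_2)\gamma^2=\alpha\gamma^2,$$

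so $\gamma\le\Omega$. The stated gains give $\chi=(s+\Omega)^4$. $\square$

## IV. Constraint Enforcement

The law (9) satisfies the thrust limits by construction. For any $n$, the tensions are continuous functions of the link directions, the link velocities, and $Tb$. If $0<\sigma<\sigma^*$, then by (12) and (13) these quantities differ from their desired values by $O(\sqrt V)$, with constants independent of $J$, $K_{p,q}$, and $K_{d,q}$. All links therefore remain taut on an invariant set $\{V\le\Gamma\}$, where $\Gamma>0$ does not depend on the inner loop.

For a massless cable, the taut region can be made to contain every hover position. Let $n=1$, $K_T=0$, and $mg+T_p<T_{max}$. Choose

$$\sigma=(1-\kappa)\frac{T_p}{L},\qquad T_1=\sqrt{m^2g^2+T_p^2},\qquad T_2=mg+T_p.\tag{16}$$

Then

$$F_\sigma=mg\hat z+T_pr+\kappa T_p(r_d-r).\tag{17}$$

This is (5) with $K_{p,t}=\kappa T_p/L$, $K_{d,t}=0$, and the arc replaced by the chord. As in [1], we bound $T_c=\langle Tb-mg\hat z,r\rangle$. The actual tension is $\lambda_1=T_c+m\|\dot p\|^2/L\ge T_c$.

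**Theorem 3.** *Let $n=1$, $K_T=0$, and $0<\kappa<\sqrt5-2$, and use (9), (16) with any inertia and any $K_{p,q},K_{d,q}>0$. Let $p_0=Lr_0$ and $p_d=Lr_d$ lie strictly above the anchor. Suppose that the UAV starts at rest at $p_0$, with $b$ along the hover force $mg\hat z+T_pr_0$.*

1. *For all $t\ge0$,*
$$T_c\ge\Big(\frac{1+\kappa}{2}-\frac{2\kappa}{1-\kappa}\Big)T_p>0 .$$
*If $\kappa\le1/6$, then also $T_c\ge(1-2\sqrt\kappa)\,T_p$.*
2. *With $J_m$ the least eigenvalue of $J$,*
$$\|\tau\|\le\sqrt\kappa\,\Big(K_{p,q}\frac{T_{max}}{T_p}+K_{d,q}\sqrt{2K_{p,q}/J_m}\Big).$$
3. *The solution converges either to $\mathcal E$ or to an equilibrium strictly below the anchor. If $\langle r_0,r_d\rangle\ge\kappa$, it converges to $\mathcal E$.*

**Proof.** The hover thrust $T_0=\|mg\hat z+T_pr_0\|$ lies in $[T_1,T_2]$, so convexity gives $\Phi(a)\ge T_0a-T_0^2/2$. At $t=0$, it follows that

$$\tfrac12\|F_\sigma\|^2-\Phi(a)\le\tfrac12\|F_\sigma-T_0b\|^2=\kappa^2T_p^2\big(1-\langle r_0,r_d\rangle\big).$$

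Since $U_0=\kappa T_pL(1-\langle r,r_d\rangle)$, equations (11) and (12) yield

$$V(t)\le\frac{\kappa T_pL}{1-\kappa}\big(1-\langle r_0,r_d\rangle\big)\le\bar V:=\frac{2\kappa T_pL}{1-\kappa}.\tag{18}$$

In particular, $\|e\|\le\sqrt{2\sigma\bar V}=2\sqrt\kappa\,T_p$.

For the first claim, (17) and (12) give

$$T_c=T_p-\frac{U_0}{L}+\langle e,r\rangle\ge T_p-\frac{\bar V}{L}-\Big(\|e\|-\frac{\|e\|^2}{2\sigma L}\Big).$$

The last bracket is at most $\sigma L/2=(1-\kappa)T_p/2$. This proves the first bound, which is positive exactly when $\kappa^2+4\kappa<1$. If $\kappa\le1/6$, then $2\sqrt\kappa\,T_p\le\sigma L$, so the bracket is increasing over the admissible range of $\|e\|$. It is then at most $2\sqrt\kappa\,T_p-\bar V/L$, which proves the second bound.

For the second claim, note that $\|b\times F_\sigma\|=\|b\times e\|\le2\sqrt\kappa\,T_p$ and $T_d\ge T_p$. Moreover, $\|\omega\|^2\le2\bar V/(hJ_m)\le2\kappa K_{p,q}/J_m$. Substitution in (9) gives the bound.

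For the third claim, the solution converges to an equilibrium by Proposition 2, and $\lambda_1>0$ there by the first claim. Suppose that this equilibrium is outside $\mathcal E$. By the proof of Lemma 3, the form (14) is not positive semidefinite, so $\rho\lambda_1<\sigma L$.

If $\rho>1$, then $\lambda_1<T_p$, and (2) gives $\operatorname{sat}(a)<T_2$. This implies $a\le\operatorname{sat}(a)$, a contradiction. Hence $\rho\le1$. The relation $F_\sigma=\rho f$ now reads

$$(\sigma L-\rho\lambda_1)\,r=-\kappa T_pr_d-(1-\rho)mg\hat z .$$

Consequently, $\langle r,\hat z\rangle<0$ and $\langle r,r_d\rangle<0$. The first inequality places the equilibrium below the anchor. The second gives $V\ge U_0>\kappa T_pL$, which contradicts (18) if $\langle r_0,r_d\rangle\ge\kappa$. $\square$

Any tension floor $T_{c,min}<T_p$ can thus be enforced by choosing $\kappa$ small. Any positive torque limit can be met by lowering the inner loop gains, without changing the tension bound. The value $\kappa=1/5$, which gives the fastest lateral decay in Lemma 4, is admissible. It guarantees $T_c\ge T_p/10$ for every such step, and convergence for every step of at most $78^\circ$.

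## V. Conclusions

A taut tether removes the need for a fast attitude loop, provided that the outer loop is designed to be damped by the attitude lag. For axisymmetric vehicles and static, mirror-symmetric outer loops, this requires zero lateral velocity gain and a positive position gain below the lateral stiffness of the cable. On the same range, the law (9) stabilizes the rigid-link model almost globally, modulo yaw, for all positive attitude gains. For a massless cable and a small enough proportional gain, its energy also protects the tension after steps between hover positions. The transient need not follow the geodesic, and ground clearance is not enforced.

## Appendix A. Proof of Proposition 1

Let $x^*$ be an equilibrium, and use coordinates $x=(\xi,\dot\xi)$, where $\xi$ parameterizes the configuration. Near $x^*$, Lemma 2 gives $M(\xi)\ddot\xi=-\nabla U+O(\|\dot\xi\|)$. Hence $\|\nabla V\|=O(\|X\|)$.

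The derivative $\dot x$ of a solution satisfies the variational equation. Therefore

$$\dot x(t)=\Theta(t,x_0)X(x_0),\tag{19}$$

where $\Theta$ is the derivative of the flow with respect to the initial condition. As $x_0\to x^*$, $\Theta(t,x_0)$ tends to $e^{At}$ uniformly on $[0,1]$, where $A=DX(x^*)$. This proves the second inequality in (15).

The vector $(\omega,\sqrt{K_T}\langle\dot p,b\rangle)$ is linear in $\dot\xi$. Write it as $C(x)\dot x$, with $C$ continuous. The mean value theorem applied to (11) gives $-\dot V\ge c_0\|C(x)\dot x\|^2$ near $x^*$, for some $c_0>0$. By (19),

$$V(x_0)-V(x(1))\ge c_0\,X(x_0)^TW(x_0)X(x_0),\qquad W(x_0)=\int_0^1\Theta^TC^TC\,\Theta\,dt .$$

The matrix $W$ is continuous, and $W(x^*)$ is the observability Gramian of $(C(x^*),A)$. It suffices to show that this pair is observable.

Consider a solution of the linearization with zero output. Writing $\delta R=R\eta^\wedge$, this means $\eta\equiv0$ and $K_T\langle\delta p,b\rangle\equiv0$. Since $b\times F_\sigma=0$ at $x^*$, the linearized attitude equation reduces to $b\times\delta p=0$. There are two cases.

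- If $K_T>0$, then $\langle\delta p,b\rangle=0$, so $\delta p=0$.
- If $n=1$, then $\delta p\perp r_1$, while (2) gives $\lambda_1\langle r_1,b\rangle=\operatorname{sat}(a)-mg\langle\hat z,b\rangle>0$. Again $\delta p=0$.

It follows that $\delta(Tb)\equiv0$. The linearized equation of the last mass becomes

$$\delta\lambda_n\,r_n+\lambda_n\,\delta r_n=0 .$$

Since $\delta r_n\perp r_n$ and $\lambda_n\ne0$, both $\delta\lambda_n$ and $\delta r_n$ vanish. Hence $\delta p_{n-1}\equiv0$, and the same argument applies to the next mass. By induction, all the $\delta r_i$ vanish identically. The solution is therefore zero, and the pair is observable. $\square$

## Appendix B. Proof of Proposition 2

The configuration space is compact, so the sublevel sets of $V$ are compact. By (11), every solution is bounded and exists for all $t\ge0$. Its limit set is invariant, and $\dot V=0$ on it.

Consider a solution within this limit set. By (11), $\omega\equiv0$, so $R$ is constant and $b\times F_\sigma\equiv0$. Thus $p$ stays on a line parallel to $b$. If $K_T>0$, then (11) also gives $\langle\dot p,b\rangle\equiv0$. If $n=1$, the line meets the sphere $\|p\|=L$ in at most two points. In either case, $p$ is constant, and so is $f=Tb$.

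The equation of the last mass gives $\lambda_nr_n=f-w_n\hat z$. This constant vector is nonzero because $\|f\|>w_1$. By continuity, $r_n$ is constant, and so is $p_{n-1}$. Repeating the argument down the cable shows that every limit point is an equilibrium.

Let $x^*$ be a limit point of the original solution. In stereographic coordinates for the links and Cayley coordinates for $R$, the function $V$ is $C^1$ and semialgebraic, and $x^*$ is a critical point. The Łojasiewicz inequality [16, Theorem 3.1] gives $\vartheta\in[0,1)$ and $C_0>0$ such that, near $x^*$,

$$|V(x)-V(x^*)|^{\vartheta}\le C_0\|\nabla V(x)\|\qquad\text{whenever } V(x)\ne V(x^*).\tag{20}$$

We conclude with the length estimate of [17]. Let $B$ be a ball about $x^*$ on which (15) and (20) hold. For a time $t_0$ to be chosen, set

$$x_k=x(t_0+k),\qquad v_k=V(x_k)-V(x^*)\ge0 .$$

If $x_k\in B$ and $v_k=0$, then (15) gives $X(x_k)=0$, and the solution is constant from then on. If $x_k\in B$ and $v_k>0$, then concavity, (15), and (20) give

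$$v_k^{1-\vartheta}-v_{k+1}^{1-\vartheta}\ge(1-\vartheta)\frac{v_k-v_{k+1}}{v_k^{\vartheta}}\ge c_*\int_{t_0+k}^{t_0+k+1}\|\dot x\|\,dt,$$

where $c_*=(1-\vartheta)c^3/C_0$. As long as the points $x_k$ remain in $B$, the length of the trajectory after $t_0$ is therefore at most $v_0^{1-\vartheta}/c_*$.

Since $x^*$ is a limit point, we can choose $t_0$ so that $\|x(t_0)-x^*\|+v_0^{1-\vartheta}/c_*$ is smaller than the radius of $B$. By induction, all the $x_k$ then lie in $B$. The trajectory has finite length and converges to $x^*$. $\square$
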